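# Farthest neighbour representations by rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Heitzig's theorem that a finite metric space with unique farthest neighbours can be mapped into the Euclidean plane so that all farthest neighbours are preserved. The elements receive integer labels and are placed on parabolic arcs, where passing to the farthest neighbour deletes the last digit of the label. Moreover, it is shown in a few lines that every cluster tree has a representation on the line, and that every finite metric space with at least three points and pairwise different distances can be mapped into the line with order accuracy at least $1/2$.

## 1 Introduction

A plane picture of a finite metric space can rarely show all distances correctly, so one asks which parts of the information can always be kept. Nearest neighbours cannot, since a point of the plane is the nearest neighbour of only boundedly many others (cf. [EPY97]). Farthest neighbours can: Heitzig [Hei02, Theorem 9] proved this under his standing assumption that all distances are different. He represents an infinite universal forest on circular arcs, using a recursion in which the position of a vertex depends on those of its parent and of the parent's next sibling.

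The theorem has since been proved at least twice more. Ranđelović [Ran24] chooses points near an ellipse by a continuity argument. Aichholzer et al. [ACF+26, Theorem 2] give each level of a tree its own circle, and control the levels, the positions within a level, and the root by five lemmas on distances and angles.

The purpose of this note is to prove the theorem with one recursion and the expansion of one squared distance. Two ideas are taken from [Hei02]: each component of the farthest neighbour graph is put near its own pair of antipodal points, and it lies on two arcs between which the farthest point map divides the parameter by a constant. There the constant is $2$. Here the arcs are bent according to the number $n$ of points, so that it becomes $4n-1$. The parameters can then be integers whose digits list the path to a root. (The steps in [ACF+26], which shrink by a factor of $2n$ per level, play a similar role within a level.) All comparisons between two opposite arcs now reduce to rounding a number to the nearest integer, and siblings, different levels, and roots need no separate estimates.

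The last section gives short proofs of the two other results of [Hei02] that provide representations for arbitrarily large spaces, namely those on cluster trees and on order accuracy. No proof below relies on a cited result.

## 2 Representations and order accuracy

Let $\underline X=(X,d)$ be a metric space on $X=\{1,\dots,n\}$, where $n\geqslant2$. It has *unique farthest neighbours* if, for each $x$, the distance $d(x,y)$ is maximal for exactly one element $y=\mathrm{fn}(x)$. This holds in particular if $\underline X$ has *pairwise different distances*, that is, if $d$ is injective on the two-element subsets of $X$.

We identify the Euclidean line $\mathbb E_1$ with $\mathbb R$ and the Euclidean plane $\mathbb E_2$ with $\mathbb C$. A *farthest neighbour representation* in $\mathbb E_2$ is an injective map $f:X\to\mathbb C$ with

$$|f(x)-f(y)|<|f(x)-f(\mathrm{fn}(x))|\qquad\text{whenever }y\ne\mathrm{fn}(x).$$

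These inequalities are strict, so a small perturbation of such a map also makes the image distances pairwise different.

If $n\geqslant3$, and both $\underline X$ and its image under an injective map $f$ have pairwise different distances, the *order accuracy* $\alpha(f)$ is the fraction of pairs of distinct two-element subsets of $X$ whose lengths compare in the same way before and after applying $f$.

## 3 Farthest neighbour representations

**Theorem 1** *Every finite metric space with at least two points and unique farthest neighbours has a farthest neighbour representation in $\mathbb E_2$.*

*Proof.* Write $x':=\mathrm{fn}(x)$, and call $x$ a *root* if $x''=x$. If $x$ is not a root, then $d(x,x')<d(x',x'')$. As $X$ is finite, each sequence $x,x',x'',\dots$ therefore reaches a root.

The roots form disjoint pairs $\{r,r'\}$. Assign to them distinct complex numbers $u_r$ of modulus one with $u_{r'}=-u_r$, and put $t_r:=0$. With $B:=4n-1$, define recursively for all other elements

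$$u_x:=-u_{x'}\qquad\text{and}\qquad t_x:=B\,t_{x'}+x.$$

Then the following holds for every $x\in X$.

(i) The pair $(u_x,t_x)$ determines $x$. Indeed, if $t_x=0$, then $x$ is a root and is determined by $u_x$. Otherwise, $x$ is the remainder of $t_x$ modulo $B$.

(ii) We have $u_{x'}=-u_x$, and $t_{x'}$ is the unique integer nearest to $t_x/B$, because $|t_x/B-t_{x'}|\leqslant n/B<1/2$.

We claim that, for all sufficiently small $\varepsilon>0$, a representation is given by

$$f(x):=u_x\,\bigl(1-n\varepsilon^2t_x^2+i\,\varepsilon t_x\bigr).$$

This map is injective by (i), since $f(x)\to u_x$ as $\varepsilon\to0$, and $f(x)/u_x$ has imaginary part $\varepsilon t_x$.

Now fix $x$. As $\varepsilon\to0$, the distance $|f(x)-f(y)|$ tends to $|u_x-u_y|$, which is $2$ if $u_y=-u_x$ and less than $2$ otherwise. Hence $x'$ need only be compared with the elements $y$ that have $u_y=-u_x$. For these,

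$$
\begin{aligned}
|f(x)-f(y)|^2&=\bigl(2-n\varepsilon^2(t_x^2+t_y^2)\bigr)^2+\varepsilon^2(t_x+t_y)^2\\
&=4-\varepsilon^2\bigl[Bt_y^2-2t_xt_y+Bt_x^2\bigr]+O(\varepsilon^4).
\end{aligned}\tag{$\star$}
$$

The square bracket equals $B(t_y-t_x/B)^2$ plus a term independent of $y$. By (i) and (ii), it is strictly smaller for $y=x'$ than for any other of these $y$. Thus $f(x')$ is the unique farthest neighbour of $f(x)$ once $\varepsilon$ is small. There are only finitely many comparisons, so one $\varepsilon$ serves for all of them. $\square$

The theorem does not require an explicit value of $\varepsilon$, but one is easily read off.

**Remark 2** Choose the $u_r$ equally spaced on the unit circle, and let $T\geqslant1$ be an upper bound for all $t_x$, for instance $T=B^n$. Then every positive $\varepsilon<1/(2n^2T^2)$ works.

Indeed, $|f(x)-u_x|\leqslant2\varepsilon T<1/n^2$. Different values of $u$ are at least $2\sin(\pi/n)\geqslant4/n$ apart, and non-antipodal ones are at most $2\cos(\pi/n)\leqslant2-4/n^2$ apart. This gives injectivity and the reduction to $u_y=-u_x$. Finally, the bracket in $(\star)$ is an integer, while the error term $n^2\varepsilon^4(t_x^2+t_y^2)^2$ lies in $[0,\varepsilon^2)$.

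## 4 Cluster representations, and a lower bound for accuracy

A *cluster tree* on $X$ is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_n$ that starts with the singletons, where $\mathcal P_{k+1}$ is obtained by merging two clusters $A_k,B_k\in\mathcal P_k$. An injective map $f$ is a *cluster representation* if, for each $k<n$, all image distances between $A_k$ and $B_k$ are smaller than all image distances between different clusters of $\mathcal P_{k+1}$. This is the condition under which each clustering method admitted in [Hei02, Section 7] must reproduce the tree from the image.

**Proposition 3** *Every cluster tree on $n$ elements has a cluster representation in $\{0,\dots,2^{n-1}-1\}\subseteq\mathbb E_1$.*

*Proof.* As in [Hei02], arrange $X$ in a row by concatenating the rows of $A_k$ and $B_k$ in step $k$. Give the gap between these two rows the length $2^{k-1}$. Then $A_k\cup B_k$ has diameter at most $1+2+\dots+2^{k-1}=2^k-1$. Elements of different clusters of $\mathcal P_{k+1}$ are separated in the final row by a gap from a later step, which has length at least $2^k$. The whole row has length $2^{n-1}-1$. $\square$

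This contains [Hei02, Proposition 10], whose bound $\lfloor(1+\sqrt2)^n/4\rfloor$ is the same for $n\leqslant3$ and larger for $n\geqslant4$.

In [Hei02, Theorem 11], cluster representations are combined with a result on maximal cuts to obtain order accuracy $3/7-O(1/n)$ on the line when $n$ is a power of two. Conjecture 12 of that paper, motivated by the mean rank correlation of random orders, asks for $1/2$. Both statements follow by averaging. The idea is not new: $1/2$ is the familiar baseline of a random map in ordinal embedding (cf. [ACL26], [SGDS26]).

**Theorem 4** *Every finite metric space with at least three points and pairwise different distances has a map into $\mathbb E_1$ with order accuracy at least $1/2$.*

*Proof.* The set $S=\{2,4,\dots,2^n\}$ has pairwise different distances, as their binary expansions show. Let $f:X\to S$ be a uniformly random bijection. Any two distinct two-element sets $P,Q\subseteq X$ are exchanged by some permutation $\sigma$ of $X$. The maps $f$ and $f\circ\sigma$ have the same distribution, and exactly one of them orders the lengths of $P$ and $Q$ correctly. Hence each comparison is correct with probability $1/2$. The expected value of $\alpha(f)$ is therefore $1/2$, and some $f$ has $\alpha(f)\geqslant1/2$. $\square$
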